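# A Short Proof That Over-parameterized Deep ResNet Can Be Trained at a Depth-Independent Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yu, Chen and Liu [2019] showed that gradient descent on a deep ReLU residual network (ResNet) converges linearly at a width that is almost independent of the depth. Their proof combines a semi-smoothness inequality with a gradient lower bound taken from Allen-Zhu et al. [2018]. We give a short, self-contained proof that needs neither result. It rests on two observations. Switching $s$ ReLU gates changes a back-propagation matrix by a matrix of rank at most $s$. Also, each coordinate of the residual stream is a walk reflected at zero, which gives a direct way to show that distinct inputs stay separated in angle. The resulting theorem is stronger than the original: for $n$ inputs at mutual distance at least $\delta$ and output dimension $d$, width $m\ge\Omega(n^6\delta^{-6}d\log^2m)$ suffices at every depth.

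## 1 Introduction

Gradient descent can fit the training data of a sufficiently wide neural network even though the loss is nonconvex. This was proved for two layers by Li and Liang [2018] and Du et al. [2019], and for deep networks by Allen-Zhu et al. [2018] and Du et al. [2018]. The widths in the latter results grow at least polynomially with the depth $L$, even when the network has skip connections.

Zhang et al. [2019] nearly removed this dependence for ResNet with residual branches scaled by $\tau=1/\Omega(L\log m)$. With the exponents produced by its proof, their main theorem says that width
$$m\ge\max\{L,\ \Omega(n^{24}\delta^{-8}d\log^2m)\}$$
is enough to reach loss $\epsilon$ in $O(n^6\delta^{-2}\log\frac{n\log^2m}{\epsilon})$ iterations.

Their argument is long. It expands the loss over pairs of layers to obtain semi-smoothness, and it takes nets over sparse vectors and over loss vectors. For the gradient lower bound at initialization, it refers to the smoothed analysis in Allen-Zhu et al. [2018, Section 6.2]. This leads to the question

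*"Can depth-independent convergence be proved in a few pages from textbook facts alone?"*

We show that it can. The contributions are the following.

- A rank argument shows that the Jacobian is almost constant near initialization. It treats the gates of all layers at once, and it replaces the semi-smoothness inequality and the net arguments.
- One coordinatewise comparison bounds from below both the norms of the hidden representations and the angles between them. A known power-series argument, given here in full, then replaces the smoothed analysis.
- The proof yields the original theorem with a smaller width and fewer iterations. It needs only $\tau=O(1/L)$, and it drops the condition $m\ge L$.

### 1.1 Related works

The closest work is Zhang et al. [2019]. We keep its model and its key idea that the residual layers move $\tau$ times less than the top layer. We count switched gates by the two-case argument of Allen-Zhu et al. [2018], who also use union bounds over sparse supports. A later version of the paper [Zhang et al., 2022] covers the larger range $\tau=O(1/(\sqrt L\log m))$ at a width proportional to $L^7$. We do not treat that range.

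Zou and Gu [2019] sharpen the analysis of feedforward networks, and Frei et al. [2019] obtain logarithmic depth dependence for classification with a different residual block. Both rely on semi-smoothness. Nguyen [2021] gives a very short proof for deep ReLU networks, but it draws its progress from a trained output layer that dominates the other layers. It does not apply to the present model, whose output layer is frozen.

Two further ingredients are known. The descent argument with an averaged Jacobian follows Oymak and Soltanolkotabi [2019, 2020]. Bounding a kernel from below by the diagonally dominant tail of its power series is the method of Panigrahi et al. [2020] and Song [2026]. The rate $\delta/\sqrt{\log n}$ for the ReLU-derivative kernel is Song's; see the account in Becchetti et al. [2026].

Finally, the recursion $h\mapsto\max\{0,h+\xi\}$ is that of Lindley [1952], and Zhang et al. [2022] bound it below by its sum of increments to prove explosion for large $\tau$. We have not found the angular estimate of Lemma 3 or the rank argument of Lemma 5 in earlier work.

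### 1.2 Paper Organization

Section 2 fixes the setting. Section 3 states the theorem and deduces it from three bounds on the Jacobian. Section 4 proves these bounds, and Section 5 concludes.

## 2 Model and Notations

Let $\phi(\cdot)=\max\{0,\cdot\}$ act coordinatewise, and let $m\ge2$. On an input $x\in\mathbb R^p$ the network computes:

- Input layer: $g_0=Ax$ and $h_0=\phi(g_0)$.
- Trainable layers: $g_l=P_lh_{l-1}$ and $h_l=\phi(g_l)$ for $l\in[L]$, where $P_l=I+\tau W_l$ for $l<L$ and $P_L=W_L$.
- Output layer: $y=Bh_L$.

At initialization all entries are independent. Those of $A\in\mathbb R^{m\times p}$ and $W_l\in\mathbb R^{m\times m}$ are $\mathcal N(0,2/m)$, and those of $B\in\mathbb R^{d\times m}$ are $\mathcal N(0,2/d)$. Only $W=(W_1,\dots,W_L)$ is trained. A subscript $i$ refers to the sample $(x_i,y_i^*)$, and a superscript $(0)$ refers to initialization.

**Assumption 1.** For some $\delta\in(0,1]$, we have $\|x_i-x_j\|\ge\delta$ whenever $i\ne j$. Moreover, $\|x_i\|=1$ and $\|y_i^*\|\le\log m$ for all $i\in[n]$.

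Both normalizations are implicit in Zhang et al. [2019], who use $\|h_0\|\approx1$ and an initial loss of $O(n\log^2m)$. Allowing any fixed multiple of $\log m$ changes only the constants.

Let $r(W)=(Bh_{i,L}-y_i^*)_{i\in[n]}\in\mathbb R^{nd}$, so that the loss is $F(W)=\frac12\|r(W)\|^2$. Let $D_{i,l}$ be the diagonal matrix with entries $\mathbf 1\{(g_{i,l})_k\ge0\}$, which we call *gates*. Put $\tau_l=\tau$ for $l<L$ and $\tau_L=1$, and define
$$M_{i,l}=D_{i,L}P_LD_{i,L-1}\cdots P_{l+1}D_{i,l},\qquad M_{i,L}=D_{i,L}.$$
The back-propagation Jacobian $J(W)$ and its adjoint are
$$(J(W)V)_i=\sum_{l=1}^L\tau_lBM_{i,l}V_lh_{i,l-1},\qquad (J(W)^Tv)_l=\tau_l\sum_{i=1}^nM_{i,l}^TB^Tv_i\,h_{i,l-1}^T.\tag{1}$$
Gradient descent is the iteration $W^{(t+1)}=W^{(t)}-\eta J(W^{(t)})^Tr(W^{(t)})$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. A tuple $V=(V_1,\dots,V_L)$ is regarded as a vector, so $\|V\|^2=\sum_l\|V_l\|_F^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Finally, set
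$$\sigma=\sqrt{m/d},\qquad\lambda=\delta/\sqrt{\log(2n)}.$$

## 3 Main Result

**Theorem 1.** *There are absolute constants $\kappa,K>0$ with the following property. Let Assumption 1 hold, let $L$ be arbitrary, and suppose that*
$$0<\tau\le\kappa/L,\qquad m\ge Kn^6\delta^{-6}d\log^2m.$$
*Then with probability at least $1-\exp(-c\log^2m)$, for every learning rate $0<\eta\le\kappa d/(nm)$ and every $t\ge0$,*
$$F(W^{(t)})\le Cn\log^2m\cdot\exp(-c\,\eta\lambda mt/d).$$

**Remark 1.** This contains Theorem 1 of Zhang et al. [2019]. The hypotheses on $\tau$ and $m$ are weaker, the success probability is the same, and the width does not depend on $\epsilon$. Every admissible learning rate $\eta\ge\Omega(d\delta/(n^4m))$, including $\eta=\Theta(d\delta/(n^2m))$, reaches loss $\epsilon$ within
$$O\Big(n^4\delta^{-2}\sqrt{\log(2n)}\,\log\tfrac{n\log^2m}{\epsilon}\Big)$$
iterations, which is within their bound.

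**Remark 2.** With $\eta=\kappa d/(nm)$, the number of iterations is $O\big(n\delta^{-1}\sqrt{\log(2n)}\log\frac{n\log^2m}{\epsilon}\big)$.

### 3.1 Proof's High-level Idea

Suppose that, on a convex set, $J$ varies by much less than its smallest singular value. Then gradient descent behaves there as it does on a linear least-squares problem. The residual decays geometrically, so the steps are summable, and the iterates never leave the set if the network is wide enough.

The nonsmoothness of ReLU does not obstruct this argument, because for all $W$ and $V$,
$$r(W+V)-r(W)=\int_0^1J(W+sV)V\,ds.\tag{2}$$
Indeed, by induction over the layers, each $g_{i,l}$ is a continuous, piecewise polynomial function of $s$. After removing finitely many points, $[0,1]$ therefore splits into intervals on which all gates are constant. On each of them, the product rule applied to $BD_{i,L}P_L\cdots D_{i,1}P_1h_{i,0}$ gives the derivative in (1).

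### 3.2 Proof Roadmap

Set
$$\alpha=\kappa(\delta/n)^{5/4},\qquad\beta=\alpha\log(1/\alpha),\qquad\omega=\alpha^{3/2}.$$
Up to a constant, $\alpha$ will be the fraction of gates that can switch inside the convex set
$$\mathcal B=\{W:\ \|W_l-W_l^{(0)}\|\le\tau_l\omega\ \text{ for all }l\in[L]\}.$$

We choose $\kappa$ small and then $K$ large. The constants $c,C$ depend on neither. Since powers of $n/\delta$ dominate its logarithm, substitution gives
$$\frac{n\beta}{\lambda}\le C\kappa\log\frac1\kappa,\qquad\frac{n\log m}{\lambda\sigma\omega}\le\frac{C}{\sqrt{K\kappa^3}},\qquad\alpha^2m\ge d\log^2m.\tag{3}$$
The first two ratios can thus be made as small as we wish. Note also that $\omega^2\le\alpha\le\beta$.

"With high probability" (w.h.p.) means with failure probability at most $Cn^2\exp(-c\log^2m)$. Since $m$ is large and $n\le m$, this is of the form required in Theorem 1. The next three theorems hold under the hypotheses of Theorem 1.

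**Theorem 2 (Upper bounds).** *W.h.p., $\|r(W^{(0)})\|\le C\sqrt n\log m$, and for all $W\in\mathcal B$, $v\in\mathbb R^{nd}$ and $l\in[L]$,*
$$\|(J(W)^Tv)_l\|_F\le C\tau_l\sigma\sqrt n\,\|v\|,\qquad\|J(W)\|\le C\sigma\sqrt n.$$

**Theorem 3 (Lower bound).** *W.h.p., $\|J(W^{(0)})^Tv\|\ge c\sigma\sqrt\lambda\,\|v\|$ for all $v\in\mathbb R^{nd}$.*

**Theorem 4 (Stability).** *W.h.p., $\|J(W)-J(W^{(0)})\|\le C\sigma\sqrt{n\beta}$ for all $W\in\mathcal B$.*

**Proof of Theorem 1.** By Theorems 3 and 4 and the first bound in (3), there is $\mu=c\sigma\sqrt\lambda$ such that for all $W,W'\in\mathcal B$ and all $v$,
$$\|J(W)^Tv\|\ge\mu\|v\|,\qquad\|J(W)-J(W')\|\le\mu/4.\tag{4}$$
Note that $\eta\mu^2<1$. Write $r_t=r(W^{(t)})$. We show by induction that
$$W^{(t)}\in\mathcal B\quad\text{and}\quad\|r_t\|^2\le(1-\eta\mu^2)^t\|r_0\|^2.$$
Together with the bound on $r_0$ in Theorem 2, this proves the theorem.

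Suppose both claims hold up to time $t$. By Theorem 2 and the second bound in (3),
$$\|W_l^{(t+1)}-W_l^{(0)}\|\le C\eta\tau_l\sigma\sqrt n\sum_{j\le t}\|r_j\|\le\frac{C\tau_l\sigma\sqrt n\,\|r_0\|}{\mu^2}\le\frac{C\tau_l\,n\log m}{\lambda\sigma}\le\tau_l\omega.$$
Hence the whole segment from $W^{(t)}$ to $W^{(t+1)}$ lies in $\mathcal B$.

Let $\bar J$ be the average of $J$ over this segment, and let $\nabla=J(W^{(t)})^Tr_t$. By (2), $r_{t+1}=r_t-\eta\bar J\nabla$. By (4),
$$\langle r_t,\bar J\nabla\rangle\ge\|\nabla\|^2-\tfrac\mu4\|r_t\|\|\nabla\|\ge\tfrac34\|\nabla\|^2.$$
Since $\eta\|\bar J\|^2\le C\kappa\le\frac12$, we conclude that
$$\|r_{t+1}\|^2\le\|r_t\|^2-\tfrac32\eta\|\nabla\|^2+\tfrac12\eta\|\nabla\|^2\le(1-\eta\mu^2)\|r_t\|^2.\qquad\square$$

## 4 Proofs of Theorems and Critical Lemmas

We use the following textbook bounds. Parts (a) and (b) are in Vershynin [2012, Theorem 5.32, Proposition 5.34, Corollary 5.35], and part (c) is Hoeffding's inequality.

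**Lemma 1.** *Let $\zeta\ge0$.*

*(a) Let $X$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Then $\mathbb E\|X\|\le\sqrt a+\sqrt b$. With probability at least $1-2e^{-\zeta^2/2}$, all $b$ singular values of $X$ lie within $\sqrt b+\zeta$ of $\sqrt a$.*

*(b) A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\zeta$ with probability at most $e^{-\zeta^2/2}$.*

*(c) A binomial variable with $m$ trials differs from its mean by more than $\zeta m$ with probability at most $2e^{-2\zeta^2m}$.*

These bounds give, w.h.p.,
$$\|W_L^{(0)}\|\le C,\qquad\sum_{l=1}^L\|W_l^{(0)}\|\le CL,\qquad\|Az\|\le C\|z\|\ \text{ for all }z\in\{x_i,\ x_i-x_j\}_{i,j}.\tag{5}$$
The first and third follow from (a). The second follows from (b), because the sum has mean at most $3L$ and is a $\sqrt{2L/m}$-Lipschitz function of the standardized entries.

**Lemma 2.** *Assume (5) and let $W\in\mathcal B$. Any product of diagonal $0/1$ matrices and of matrices $P_l$ or $P_l^{(0)}$, with each $l$ used at most once, has norm at most $C$. Moreover, all $\|h_{i,l}\|\le C$, and for $l\in[L]$,*
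$$\|h_{i,l}-h_{i,l}^{(0)}\|\le\|g_{i,l}-g_{i,l}^{(0)}\|\le C\sum_{a\le l}\|P_a-P_a^{(0)}\|\le C\tau_l\omega.\tag{6}$$

*Proof.* Both $\|P_l\|$ and $\|P_l^{(0)}\|$ are at most $\exp(\tau_l(\|W_l^{(0)}\|+1))$. These exponents are positive and sum to at most $C$. This bounds the products, and hence the $h_{i,l}$.

For (6), use that $\phi$ is $1$-Lipschitz and iterate
$$\|g_{i,l}-g_{i,l}^{(0)}\|\le\|P_l\|\,\|g_{i,l-1}-g_{i,l-1}^{(0)}\|+C\|P_l-P_l^{(0)}\|.$$
Finally, $\|P_a-P_a^{(0)}\|\le\tau_a^2\omega$ and $\sum_{a\le l}\tau_a^2\le2\tau_l$. $\square$

### 4.1 Critical Lemma at Initialization

All quantities in this subsection are taken at initialization. The next lemma bounds norms from below when $\theta=0$, and it bounds angles from below when $\theta$ is a ratio of norms.

**Lemma 3.** *W.h.p., for all $i,j\in[n]$ (possibly equal), all $0\le l<L$ and all $\theta\in[0,1]$,*
$$\|h_{i,l}-\theta h_{j,l}\|\ge\rho/20,\qquad\text{where }\rho=1-\theta+\theta\|x_i-x_j\|.$$

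*Proof.* Let $z=x_i-x_j$ and
$$S=\{k:\ (Ax_i)_k\ge1/\sqrt m\ \text{ and }\ (Az)_k\ge\|z\|/\sqrt m\}.$$
The two Gaussians in this definition are nonnegatively correlated, since $\langle x_i,z\rangle\ge0$. Each $k$ therefore belongs to $S$, independently, with probability at least $\mathbb P\{\mathcal N(0,2)\ge1\}^2>1/20$. So $|S|\ge m/25$ w.h.p. Given this and (5), the rest of the proof is deterministic.

Let $g_a,h_a$ be the forward pass of $x_i$, and let $g'_a,h'_a$ be that of $\theta x_j$. By homogeneity, $h'_a=\theta h_{j,a}$. The vector
$$g_0-g_0'=(1-\theta)Ax_i+\theta Az$$
has norm at most $C\rho$, and its coordinates in $S$ are at least $\rho/\sqrt m$. Layer $a$ is $\|P_a\|$-Lipschitz, so $\|h_a-h'_a\|\le C\rho$ for all $a$.

Write $h_a=\phi(h_{a-1}+\xi_a)$ with $\xi_a=\tau W_ah_{a-1}$, and define $\xi'_a$ likewise. With coordinatewise absolute values, put
$$E=\sum_{a=1}^l\big(|\xi_a-\xi'_a|+\rho|\xi_a|+\rho|\xi'_a|\big).$$
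By (5), $\|E\|\le C\tau L\rho\le C\kappa\rho$. We claim that in each coordinate of $S$,
$$|h_l-h'_l|\ge\frac{\rho}{2\sqrt m}-E.\tag{7}$$
Fix such a coordinate. Since $\phi(s)\ge s$, we have $h_l\ge g_0+\sum_a\xi_a$.

*Case 1: $g'_a\ge0$ for all $0\le a\le l$.* Then $h'_l=g'_0+\sum_a\xi'_a$. Hence $h_l-h'_l\ge\rho/\sqrt m-\sum_a|\xi_a-\xi'_a|$, which gives (7).

*Case 2: $g'_a<0$ for some $0\le a\le l$.* Then $h'_a=0$, so $h'_l\le\sum_b|\xi'_b|$. Hence $|h_l-h'_l|\ge1/\sqrt m-\sum_b(|\xi_b|+|\xi'_b|)$. Multiplying by $\rho/2\le1$ gives (7).

Taking Euclidean norms over $S$ in (7) yields $\|h_l-h'_l\|\ge\rho/10-C\kappa\rho\ge\rho/20$. $\square$

### 4.2 Critical Lemmas after Perturbation

The matrix $M_{i,l}$ contains $N_l=(L-l+1)m$ gates. We first show that few of them switch, and then that those which switch have little effect.

**Lemma 4.** *W.h.p., for all $i\in[n]$, $l\in[L]$ and $W\in\mathcal B$, at most $C\alpha N_l$ gates of $M_{i,l}$ differ from their initial values.*

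*Proof.* Fix $i$ and drop it from the notation. Call gate $k$ of layer $a$ *marginal* if
$$|(g_a^{(0)})_k|\le\alpha\tau_a/\sqrt m\quad\text{and}\quad\|h_{a-1}^{(0)}\|\ge1/20.$$
By Lemma 3, the second condition holds w.h.p. for all $a$.

Reveal $A$ and then the rows of $W_1^{(0)},\dots,W_L^{(0)}$ in order. Given the earlier rows, $(g_a^{(0)})_k$ is Gaussian with standard deviation $\tau_a\sqrt{2/m}\,\|h_{a-1}^{(0)}\|$. Bounding its density shows that the gate is marginal with conditional probability at most $12\alpha$. The number $Z_l$ of marginal gates in layers $l,\dots,L$ thus satisfies
$$\mathbb Ee^{Z_l}\le(1+12(e-1)\alpha)^{N_l}\le e^{21\alpha N_l}.$$
Hence $\mathbb P\{Z_l>22\alpha N_l\}\le e^{-\alpha N_l}$. These probabilities sum over $l$ to at most $2e^{-\alpha m}$.

If a gate of layer $a$ switches and is not marginal, then $|(g_a-g_a^{(0)})_k|>\alpha\tau_a/\sqrt m$. By (6), each layer has at most $C\omega^2m/\alpha^2=C\alpha m$ such gates. $\square$

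**Lemma 5.** *W.h.p., for all $i\in[n]$, $l\in[L]$ and $W\in\mathcal B$,*
$$\|B(M_{i,l}-M_{i,l}^{(0)})\|\le C\sigma\sqrt{\beta(L-l+1)}.$$

*Proof.* Condition on $A$ and $W^{(0)}$ satisfying (5) and the conclusion of Lemma 4. Neither event involves $B$. Fix $i$ and $l$, write $N=N_l$, and let $s=C\alpha N$ be the bound from Lemma 4.

Let $\mathcal M$ be the set of matrices obtained from the product $M_{i,l}^{(0)}$ by switching at most $s$ gates and keeping the initial weights. Then
$$|\mathcal M|\le\sum_{j\le s}\binom Nj\le\alpha^{-s}(1+\alpha)^N\le e^{C\beta N}.$$

Switching one gate changes one factor by a rank-one matrix, so it changes the product by a matrix of rank at most one. For $\widetilde M\in\mathcal M$, the difference $\widetilde M-M_{i,l}^{(0)}$ therefore has rank at most $s$. By Lemma 2, its norm is at most $C$.

Let the columns of $U$ be an orthonormal basis of the range of this difference. Then $BU$ has $d$ rows, at most $s$ columns, and independent $\mathcal N(0,2/d)$ entries. Apply Lemma 1(a) with $\zeta$ a large multiple of $\sqrt{\beta N}$, and take a union bound over $\mathcal M$. With probability at least $1-2e^{-\beta N}$, every $\widetilde M\in\mathcal M$ satisfies
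$$\|B(\widetilde M-M_{i,l}^{(0)})\|\le C\|BU\|\le C\,\frac{\sqrt d+\sqrt s+\sqrt{\beta N}}{\sqrt d}\le C\sigma\sqrt{\beta(L-l+1)}.$$
Here we used $d\le\beta N$, which follows from (3). The failure probabilities sum over $i$ and $l$ to at most $4ne^{-\beta m}$.

Now let $W\in\mathcal B$, and let $\widetilde M$ be the product formed from the gates of $W$ and the initial weights. By Lemma 4, $\widetilde M\in\mathcal M$. Replacing the factors $P_a^{(0)}$ by $P_a$ one at a time and using Lemma 2 gives
$$\|M_{i,l}-\widetilde M\|\le C\sum_a\|P_a-P_a^{(0)}\|\le C\omega\le C\sqrt\beta.$$
Since $\|B\|\le C\sigma$ w.h.p. by Lemma 1(a), the claim follows. $\square$

### 4.3 Proofs of Theorems

**Proof of Theorem 2 (Upper bounds).** W.h.p. we have $\|B\|\le C\sigma$, and Lemma 2 gives $\|M_{i,l}\|,\|h_{i,l}\|\le C$. By (1),
$$\|(J(W)^Tv)_l\|_F\le C\tau_l\sigma\sum_i\|v_i\|\le C\tau_l\sigma\sqrt n\,\|v\|.$$
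The bound on $\|J(W)\|$ follows from $\sum_l\tau_l^2\le2$.

Given $A$ and $W^{(0)}$, the vector $Bh_{i,L}^{(0)}$ has $d$ independent centered Gaussian entries of variance at most $C/d$. By Lemma 1(a) with $\zeta=\log m$, its norm is at most $C\log m$ w.h.p. Since $\|y_i^*\|\le\log m$, the bound on $r(W^{(0)})$ follows. $\square$

**Proof of Theorem 3 (Lower bound).** All quantities are taken at initialization. By Lemmas 2 and 3, $1/20\le\|h_{i,L-1}\|\le C$. Let $u_i=h_{i,L-1}/\|h_{i,L-1}\|$ and $G_{ij}=\langle u_i,u_j\rangle$.

For $i\ne j$, order the pair so that $\theta=\|h_{i,L-1}\|/\|h_{j,L-1}\|\le1$. Lemma 3 applies with $\rho\ge\delta$ and gives $\|u_i-u_j\|\ge c\delta$. The $u_i$ have nonnegative entries, so
$$0\le G_{ij}\le1-c\delta^2\qquad(i\ne j).\tag{8}$$

Given the layers below $L$, each row of $W_L$ is active on both $u_i$ and $u_j$ with probability
$$p_{ij}=\frac{\pi-\arccos G_{ij}}{2\pi}=\frac14+\frac{\arcsin G_{ij}}{2\pi},$$
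by rotation invariance. Let $H_{ij}=G_{ij}p_{ij}$. The Taylor series of $\arcsin$ gives
$$H=\frac G4+\frac1{2\pi}\sum_{k\ge0}a_kG^{\circ(2k+2)},\qquad a_k=\frac{\binom{2k}k}{4^k(2k+1)}\ge\frac c{(k+1)^{3/2}},$$
where $\circ$ denotes the entrywise power. Every term is positive semidefinite by the Schur product theorem.

For $k\ge k_0=\lceil C\delta^{-2}\log(2n)\rceil$, the matrix $G^{\circ(2k+2)}$ has unit diagonal and, by (8), off-diagonal entries in $[0,1/(2n)]$. Its eigenvalues are then at least $1/2$. Therefore
$$\lambda_{\min}(H)\ge c\sum_{k\ge k_0}(k+1)^{-3/2}\ge c\lambda.$$

It remains to pass to finite width. By Lemma 1(c) and (3), w.h.p. the number $m_{ij}$ of rows active on both $u_i$ and $u_j$ is within $\alpha m$ of $p_{ij}m$. In particular, $m_{ij}\ge d$. Given $A$ and $W^{(0)}$, we can write $BD_{i,L}D_{j,L}B^T=\frac2dX^TX$, where $X$ is an $m_{ij}\times d$ standard Gaussian matrix. Lemma 1(a) with $\zeta=\alpha\sqrt m\ge\sqrt d$ shows that, w.h.p.,
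$$\|BD_{i,L}D_{j,L}B^T-2\sigma^2p_{ij}I\|\le C\alpha\sigma^2\qquad\text{for all }i,j.$$

Put $w_i=\|h_{i,L-1}\|v_i$. Keeping only the block $l=L$ in (1), we obtain
$$\|J(W^{(0)})^Tv\|^2\ge\sum_{i,j}G_{ij}\,w_i^TBD_{i,L}D_{j,L}B^Tw_j\ge\sigma^2\big(2\lambda_{\min}(H)-Cn\alpha\big)\|w\|^2\ge c\sigma^2\lambda\|v\|^2.$$
The last step uses $\alpha\le\beta$ and the first bound in (3). $\square$

**Proof of Theorem 4 (Stability).** By (1), block $l$ of $(J(W)-J(W^{(0)}))^Tv$ equals
$$\tau_l\sum_i\Big[(M_{i,l}-M_{i,l}^{(0)})^TB^Tv_i\,h_{i,l-1}^T+(M_{i,l}^{(0)})^TB^Tv_i\,(h_{i,l-1}-h_{i,l-1}^{(0)})^T\Big].$$
By Lemmas 2 and 5, together with $\|B\|\le C\sigma$ and $\omega\le\sqrt\beta$, its Frobenius norm is at most $C\tau_l\sigma\sqrt{n\beta(L-l+1)}\,\|v\|$. Square this bound and sum over $l$. The depth disappears because
$$\sum_{l=1}^L\tau_l^2(L-l+1)\le1+\tau^2L^2\le2.\qquad\square$$

## 5 Conclusion

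We have proved the main theorem of Zhang et al. [2019], in a stronger form, using only standard concentration bounds and linear algebra. The proof also shows where the depth goes. Switched gates in $L$ layers perturb back-propagation by a factor of order $\sqrt L$, and combining the $L$ blocks of the Jacobian costs another $\sqrt L$. The scaling $\tau=O(1/L)$ cancels both factors.

We have not treated the companion result for stochastic gradient descent, and we have not optimized the exponent of $n/\delta$. It would be interesting to know whether an equally short argument gives a depth-independent width when $\tau$ is of order $1/\sqrt L$.
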